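\documentclass[twoside,leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}
\title{ESTIMATION OF THE DENSITY DERIVATIVE ON THE POSITIVE SEMI-AXIS BY REJECTIONS OF A METROPOLIS--HASTINGS CHAIN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the derivative of a probability density on $(0,\infty)$ from the path of a Metropolis--Hastings chain that has this density as its target. Rejected moves are known to inflate the variance of kernel estimators. We show that they can nevertheless make the path more informative than an independent sample of the same length. For densities with three derivatives, the best mean integrated squared error for independent data has order $n^{-4/7}$. A kernel estimator built from the repeated values of a stationary random walk chain with small steps attains $n^{-2/3}$. We then find the exact minimax rate on a bounded interval over all proposals. It is $(n\ln n)^{-2/3}$ if the proposals are fixed in advance and $n^{-1}$ if they may be adapted to the path. The gain disappears if the repeated values are deleted or if Barker's acceptance rule is used. The minimax rates are obtained for every integer smoothness $s\ge2$, and also for the logarithmic derivative.
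\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G07, 62M05, 62C20, 65C05.

\section{INTRODUCTION}

The derivative of a probability density function (pdf) $f$ is usually estimated by differentiating a kernel estimate of $f$. On the positive semi-axis one may use the gamma kernels of Chen \cite{Chen}; see \cite{FH} for derivatives and \cite{Ouimet} for minimax properties. For $n$ independent identically distributed (i.i.d.) observations and a pdf with three derivatives, the best mean integrated squared error (MISE) of an estimate of $f'$ has order $n^{-4/7}$.

Markovich \cite{Markovich} studied the gamma kernel estimator of $f'$ for strongly mixing data and reported the same order. The dependent samples in that study were generated by the Metropolis--Hastings (MH) algorithm \cite{Hastings}. They gave larger errors than i.i.d.\ samples, and the difference was attributed to the rejected moves. This agrees with the theory of kernel estimation from Markov chain output. Sk\"old and Roberts \cite{SR} showed that rejections inflate the asymptotic variance. The MISE bounds of \cite{KMJ} and \cite{AKW} for geometrically ergodic chains have the i.i.d.\ order, with constants that reflect the dependence.

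These results concern estimators that treat the path as an ordinary sample. We ask whether the loss belongs to the data or to the estimator. \emph{How well can $f'$ be estimated from an MH path, and can the path be better than an i.i.d.\ sample?}

Dependence is known to help in some other models. Root-$n$ density estimators exist for linear processes \cite{SW}, and parametric rates occur in continuous time \cite{CL}. Ising models can be learned from their dynamics, including Metropolis dynamics \cite{GMM}, and far from equilibrium this can need fewer observations than i.i.d.\ learning \cite{Dutt}. Rejected proposals are used in \cite{DR} and \cite{RS} to improve Monte Carlo averages, but those methods evaluate the target pdf. We have not found a minimax analysis of an MH path with an unknown target in the literature.

\subsection{Contributions of this paper}

Lemma \ref{LemId} shows that the rejection probability of a slightly tilted random walk, multiplied by $f$, is an exact linear function of $f$ and a local average of $f'$. Hence $f'$ can be estimated without differentiating a kernel. Lemma \ref{LemVar} controls the covariances of this slowly mixing chain. In Section \ref{SectMISE} we obtain the rate $n^{-2/3}$, which is faster than the i.i.d.\ minimax rate.

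Section \ref{SectOpt} gives matching upper and lower bounds over all proposals and all estimators. Section \ref{SectNo} shows that the gain needs both the repeated values and the non-smooth MH acceptance rule. The rates are collected in Table \ref{Tab1}. In Section \ref{SectEx} the results are applied to the gamma, Maxwell and Weibull pdfs.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Data & $s$ derivatives & $s=3$\\
\hline
i.i.d.\ sample (classical) & $n^{-2(s-1)/(2s+1)}$ & $n^{-4/7}$\\
Barker's rule, or repeats deleted (lower bound) & $n^{-2(s-1)/(2s+1)}$ & $n^{-4/7}$\\
MH, one random walk proposal (upper bound) & $n^{-(s-1)/s}$ & $n^{-2/3}$\\
MH, best proposals fixed in advance (exact) & $(n\ln n)^{-(s-1)/s}$ & $(n\ln n)^{-2/3}$\\
MH, best adaptive proposals (exact) & $n^{-2(s-1)/(s+1)}+n^{-1}$ & $n^{-1}$\\
\hline
\end{tabular}
\caption{Orders of the MISE for the estimation of $f'$.}\label{Tab1}
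\end{table}

Some ingredients are familiar. The overall rejection rate of a random walk with small steps is governed by $\int|f'|$; see \cite{SV} for a recent use. The zig-zag process changes direction at a rate determined by $f'/f$ \cite{BD}. The rejection probability of an independence sampler is explicit when the importance weights are ordered \cite{Liu}. Here relations of this kind are inverted to estimate the target.

\subsection{Practical motivation}

A person who can evaluate $f$ up to a constant does not need to estimate its derivative. Our question concerns an observer who knows the proposals and sees only the output. This is the situation when a chain is published without the model and data that produced it. Our results show that such a chain may disclose more about its target than the same number of exact draws.

The target is also unknown when the decisions to accept are made by a physical system or a human subject, as in \cite{SG}. The experimenter then chooses the proposals in order to learn $f$. We treat the logarithmic derivative $f'/f$ as well, since it is the quantity needed in the filtering and mode seeking applications discussed in \cite{Markovich}.

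\subsection{Theoretical background}

Let $f$ be a pdf that is positive on $(0,\infty)$ and zero elsewhere, and put $\ell=\ln f$. The chain starts from $X_0\sim f$. Given $X_t=x$, a proposal $Y_t=y$ is drawn from a Lebesgue density $q_t(x,\cdot)$ and is accepted with probability
\begin{equation}\label{MH}
A(z)=\min(1,e^z),\qquad z=\ln\frac{f(y)\,q_t(y,x)}{f(x)\,q_t(x,y)}.
\end{equation}
Then $X_{t+1}=Y_t$ in case of acceptance and $X_{t+1}=X_t$ otherwise. The $q_t$ are known and do not involve $f$. We observe $X_0,\dots,X_n$, and so we also observe the rejection indicators
\[
R_t=\mathbf 1\{X_{t+1}=X_t\}.
\]
Our estimators use neither the rejected proposals nor any values of $f$.

We assume that, for some $L\ge1$,
\begin{equation}\label{T}
f(y)\le Le^{-|y-x|/L}f(x)\qquad\text{if } 1\le x\le y \text{ or } 0<y\le x\le2.
\end{equation}
Every log-concave pdf that is positive on $(0,\infty)$ satisfies \eqref{T} with some $L$. Multimodal pdfs are also allowed. Integration of \eqref{T} over $x\in[1,2]$ gives
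\begin{equation}\label{env}
f(y)\le Le^{(2-y)/L},\qquad y>0.
\end{equation}

Let $s\ge2$ be an integer, and let $I=(a,b)$ and $J=(a,b+1)$, where $0\le a<b\le\infty$. For an estimate $\widehat T$ of $T=f'$ or $T=\ell'$ we put
\[
MISE(\widehat T)=\E\int_I(\widehat T(x)-T(x))^2dx .
\]
In all minimax statements $0<a<b<\infty$. The class $\mathcal F$ consists of the pdfs that satisfy \eqref{T} and for which $\ell\in C^s(J)$ and $|\ell^{(k)}|\le L$ on $J$, $0\le k\le s$. Here $L$ is any constant that is sufficiently large in terms of $I$.

The letters $c,C$ denote positive constants that do not depend on $n$ or $f$. We write $u_n\asymp v_n$ if $c\le u_n/v_n\le C$ for large $n$. The benchmark is the following classical result; see \cite{Stone}, \cite{Tsybakov}.

\begin{theorem}\label{ThIID}
For an i.i.d.\ sample of size $n$,
\[
\inf_{\hat f'}\ \sup_{f\in\mathcal F}MISE(\hat f')\asymp n^{-2(s-1)/(2s+1)}.
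\]
\end{theorem}

The upper bound is attained by a differentiated kernel estimate. The lower bound for this particular class is also contained in the proof of Theorem \ref{ThNo}.

\section{Main Results}

All proofs are given in the Appendix.

\subsection{Estimation of the density derivative by rejections}

Take a step size $0<\sigma\le1/3$ and a tilt $\lambda\ge0$ with $\lambda\sigma\le1$. Put
\[
p=\frac1{1+e^{\lambda\sigma}}\in\Big(\frac14,\frac12\Big],\qquad \delta=1-2p\le\frac{\lambda\sigma}2 .
\]
At every time we use the random walk proposal
\begin{equation}\label{RW}
q(x,y)=\begin{cases}p/\sigma,& x<y<x+\sigma,\\ (1-p)/\sigma,& x-\sigma<y<x,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
The chain is stationary and reversible. Let $r(x)=\E(R_t\mid X_t=x)$ be its rejection probability.

\begin{lemma}\label{LemId}
Let $f\in C^1(J)$ and $f'\ge-\lambda f$ on $J$. If $(x-\sigma,x+\sigma)\subset J$, then
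\begin{equation}\label{Id}
f(x)\,(r(x)-\delta)=p\sigma\int_0^1(1-u)f'(x-\sigma u)\,du .
\end{equation}
\end{lemma}

Let $K$ be a bounded function that vanishes outside $[1,2]$ and satisfies
\begin{equation}\label{mom}
\int_1^2\!\!\int_0^1 2(1-u)K(v)(v-u)^j\,du\,dv=\begin{cases}1,&j=0,\\0,&1\le j\le s-2.\end{cases}
\end{equation}
This is a triangular system for the first $s-1$ moments of $K$, so it has a polynomial solution on $[1,2]$. For $s=3$ one can take $K(v)=22-14v$. Formula \eqref{Id} suggests the estimator
\begin{equation}\label{Est}
\hat f'_n(x)=\frac{2}{pn\sigma^2}\sum_{t=0}^{n-1}(R_t-\delta)\,K\Big(\frac{X_t-x}{\sigma}\Big).
\end{equation}
The step size is also the bandwidth. Only observations to the right of $x$ are used, so no correction is needed at the origin.

The chain needs about $\sigma^{-2}$ steps to cross an interval of unit length. A variance bound based on this relaxation time alone is too crude for our purpose. For a function supported on an interval of length $\sigma$, the next lemma replaces the factor $\sigma^{-2}$ by $\sigma^{-1}$.

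\begin{lemma}\label{LemVar}
Let \eqref{T} hold. For the proposal \eqref{RW} and every bounded measurable $\psi$,
\begin{equation}\label{VarB}
\var\Big(\sum_{t=0}^{n-1}\psi(X_t)\Big)\le Cn\left(\int f\psi^2+\frac1{\sigma^2}\Big(\int\sqrt f\,|\psi|\Big)^2\right),
\end{equation}
where $C$ depends only on $L$.
\end{lemma}

\subsection{Mean integrated squared error of $\hat f'_n(x)$}\label{SectMISE}

\begin{theorem}\label{ThRW}
Let $0\le a<b\le\infty$ and let \eqref{T} hold. Suppose that $f\in C^s(J)$ and $f'\ge-\lambda f$ on $J$. Then
\begin{equation}\label{MISE}
MISE(\hat f'_n)\le C\left(\sigma^{2s-2}\int_J(f^{(s)})^2+\frac1{n\sigma^2}\Big(1+\lambda+\int_J\frac{f'^2}{f}\Big)\right),
\end{equation}
where $C$ depends only on $s$, $L$ and $K$. If both integrals are finite, the choice $\sigma\asymp n^{-1/(2s)}$ gives
\[
MISE(\hat f'_n)=O(n^{-(s-1)/s}).
\]
With $\lambda=L$ this holds uniformly over $\mathcal F$.
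\end{theorem}

\begin{remark}
A differentiated kernel estimate with bandwidth $\sigma$ has variance of order $1/(n\sigma^3)$ for i.i.d.\ data. In \eqref{MISE} the order is $1/(n\sigma^2)$. The step size has to decrease with $n$, as a bandwidth does. We do not claim a gain for a proposal that stays the same as $n\to\infty$.
\end{remark}

\begin{remark}
For $\lambda=0$ the chain is the ordinary symmetric Metropolis chain, and the theorem applies where $f$ is nondecreasing. To first order, the rejections of that chain measure $|f'|$. The tilt makes them sensitive to the sign of $f'$.
\end{remark}

\subsection{Optimal rates over all proposals}\label{SectOpt}

We call the proposals \emph{non-adaptive} if $q_0,\dots,q_{n-1}$ are chosen before the run. They may depend on $t$, $n$ and $\mathcal F$. In this case every $X_t$ has the pdf $f$. We call them \emph{adaptive} if $q_t$ may also depend on $X_0,\dots,X_t$ by a known rule. Define
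\[
\mathcal R_n^{\rm na}(T)=\inf_{(q_t)\text{ non-adaptive}}\ \inf_{\widehat T}\ \sup_{f\in\mathcal F}MISE(\widehat T),
\]
and define $\mathcal R_n^{\rm ad}(T)$ in the same way for adaptive proposals.

\begin{theorem}\label{ThOpt}
For every integer $s\ge2$,
\begin{gather}
\mathcal R_n^{\rm na}(f')\asymp\mathcal R_n^{\rm na}(\ell')\asymp(n\ln n)^{-(s-1)/s},\label{RateNA}\\
\mathcal R_n^{\rm ad}(\ell')\asymp n^{-2(s-1)/(s+1)},\qquad
\mathcal R_n^{\rm ad}(f')\asymp n^{-2(s-1)/(s+1)}+n^{-1}.\label{RateAD}
\end{gather}
The lower bounds remain valid if the rejected proposals are observed as well. The rates \eqref{RateAD} are attained with $O(\ln n)$ adaptations.
\end{theorem}

\begin{remark}
An event of small probability $r$ carries Fisher information of order $1/r$ about $r$. Thus a local proposal whose logarithmic slope exceeds $\ell'$ by $\rho$ gives information proportional to $1/\rho$. A non-adaptive schedule has to spread its slopes over the possible values of $\ell'$, and the logarithm in \eqref{RateNA} comes from $\int d\rho/\rho$. An adaptive schedule can drive $\rho$ towards zero.
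\end{remark}

\begin{remark}
By \eqref{RateNA}, the simple estimator \eqref{Est} is optimal for non-adaptive proposals up to a logarithmic factor. By \eqref{RateAD}, for $s>3$ the logarithmic derivative can be estimated with MISE of smaller order than $1/n$. The term $n^{-1}$ for $f'$ is the cost of the normalizing constant.
\end{remark}

\subsection{Chains that give no gain}\label{SectNo}

Barker's rule \cite{Barker} replaces $\min(1,e^z)$ in \eqref{MH} by $A(z)=e^z/(1+e^z)$. It has the same invariant pdf and rejects more often.

\begin{theorem}\label{ThNo}
Consider either of the following settings.
\begin{enumerate}
\item The proposals are arbitrary, possibly adaptive, and the acceptance rule is such that $A(-\infty)=0$ and $\sqrt A$ and $\sqrt{1-A}$ are Lipschitz on $\mathbb R$. Barker's rule is an example. The path and all proposals are observed.
\item The chain is a time-homogeneous MH chain that leaves every state with positive probability. Its proposal may depend on $n$. One observes $X_0$ and the first $n$ accepted proposals, but not the holding times.
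\end{enumerate}
Then every estimator of $T=f'$ or $T=\ell'$ satisfies, for large $n$,
\[
\sup_{f\in\mathcal F}MISE(\widehat T)\ge c\,n^{-2(s-1)/(2s+1)},
\]
where $c$ does not depend on the proposals.
\end{theorem}

\section{Examples}\label{SectEx}

We apply Theorem \ref{ThRW} with $s=3$ to the three families used in the simulations of \cite{Markovich}. All the pdfs below are log-concave, so \eqref{T} holds. The statements are asymptotic, and no finite-sample comparison is made.

For the gamma pdf $f(x)\propto x^{\alpha-1}e^{-x/\beta}$ with $\alpha\ge1$, we have $f'/f\ge-1/\beta$ everywhere. Take $\lambda=1/\beta$ and $\sigma=n^{-1/6}$. Then $MISE=O(n^{-2/3})$ on $(a,\infty)$ for every $a>0$. This includes the value $\alpha=2.43$ of \cite{Markovich}. If $\alpha=1$, $\alpha=3$ or $\alpha>7/2$, both integrals in \eqref{MISE} converge at zero, and the rate holds on the whole semi-axis. In particular, it holds for the exponential pdf, which has a jump at the origin.

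For the Maxwell pdf $f(x)\propto x^2e^{-x^2/(2\beta^2)}$ and the Weibull pdf $f(x)=4x^3e^{-x^4}$, both integrals are finite on $(0,\infty)$, but $f'/f$ is not bounded below. We use \eqref{Est} on $(0,b)$ and estimate $f'$ by zero beyond $b$. Take
\[
b=\beta\sqrt{\ln n},\quad\lambda=(b+1)/\beta^2\qquad\text{and}\qquad b=(\ln n)^{1/4},\quad \lambda=4(b+1)^3,
\]
respectively, and $\sigma=(\lambda/n)^{1/6}$. In both cases $\int_b^\infty f'^2=o(n^{-2/3})$. The constant in \eqref{MISE} does not depend on $b$ or $\lambda$, so the MISE over the whole semi-axis is $O((\lambda/n)^{2/3})$. This is $O(n^{-2/3}(\ln n)^{1/3})$ for the Maxwell pdf and $O(n^{-2/3}(\ln n)^{1/2})$ for the Weibull pdf.

\section{APPENDIX}

\begin{proof}[Proof of Lemma \ref{LemId}]
If $y<y'<y+\sigma$ are points of $J$, then
\[
(1-p)f(y')\ge(1-p)e^{-\lambda\sigma}f(y)=pf(y).
\]
Hence every proposal to the right of $x$ is accepted, and a proposal $y<x$ is accepted with probability $pf(y)/((1-p)f(x))\le1$. Therefore
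\[
f(x)r(x)=(1-p)f(x)-p\int_0^1f(x-\sigma v)\,dv=\delta f(x)+p\int_0^1\big(f(x)-f(x-\sigma v)\big)dv .
\]
Substitute $f(x)-f(x-\sigma v)=\sigma\int_0^vf'(x-\sigma u)\,du$ and change the order of integration.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemVar}]
We use the Dirichlet form, as in \cite{KV}. The transition operator $P$ is a self-adjoint contraction of $L^2(f)$. Since $p>1/4$,
\begin{align*}
\mathcal E(v)=\langle v,(1-P)v\rangle&=\frac12\iint(v(x)-v(y))^2\min\{f(x)q(x,y),f(y)q(y,x)\}\,dx\,dy\\
&\ge\frac1{8\sigma}\iint_{|x-y|<\sigma}(v(x)-v(y))^2\min\{f(x),f(y)\}\,dx\,dy .
\end{align*}
Let $B_j=[1+j\sigma/2,\,1+(j+1)\sigma/2)$ and $j^*=j-\operatorname{sgn}j$ for $j\in\mathbb Z$. For $B_j\subset(0,\infty)$, let $v_j$ be the Lebesgue average of $v$ over $B_j$. For $x>0$ in $B_j$ put $D(x)=v(x)-v_{j^*}$. Every $y\in B_{j^*}$ satisfies $|x-y|<\sigma$ and, by \eqref{T}, $f(x)\le Lf(y)$. Jensen's inequality gives
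\begin{equation}\label{D}
\int fD^2\le C\mathcal E(v).
\end{equation}

The difference $v_i-v_{i^*}$ is the average of $D$ over $B_i$. Summing over the indices $i$ strictly between $0$ and $j$, we get
\begin{equation}\label{chain}
\sqrt{f(x)}\,|v(x)-v_0|\le\sqrt{f(x)}\,|D(x)|+\frac2\sigma W(x),\qquad W(x)=\sqrt{f(x)}\,\Big|\int_1^x|D(y)|\,dy\Big| .
\end{equation}
By \eqref{T},
\[
W(x)\le\sqrt L\int e^{-|x-y|/(2L)}\sqrt{f(y)}\,|D(y)|\,dy .
\]
The inequalities of Young and Cauchy--Schwarz, with \eqref{D}, show that $\int W^2$ and $\sup W^2$ are both at most $C\mathcal E(v)$. The first bound and \eqref{chain} give
\begin{equation}\label{gap}
\int f\,(v-v_0)^2\le C\sigma^{-2}\mathcal E(v).
\end{equation}

Put $\bar\psi=\psi-\int f\psi$. We use \eqref{chain} with the bound on $\sup W$, then \eqref{gap}, and $f\le C\sqrt f$ from \eqref{env}. This yields
\begin{align}
|\langle\bar\psi,v\rangle|&\le\int f|\psi|\,|v-v_0|+\int f|\psi|\int f|v-v_0|\notag\\
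&\le C\mathcal E(v)^{1/2}\left(\Big(\int f\psi^2\Big)^{1/2}+\frac1\sigma\int\sqrt f\,|\psi|\right).\label{dual}
\end{align}
By \eqref{gap}, $1-P$ is invertible on the centred functions. For $v=(1-P)^{-1}\bar\psi$ we have $\langle\bar\psi,v\rangle=\mathcal E(v)$. So $\langle\bar\psi,v\rangle$ is at most $C$ times the square of the bracket in \eqref{dual}.

Finally, $\sum_{0\le i,j<n}\mu^{|i-j|}\le2n/(1-\mu)$ for $-1\le\mu<1$. By the spectral theorem, the variance in \eqref{VarB} is at most $2n\langle\bar\psi,v\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRW}]
Put $K_x(y)=K((y-x)/\sigma)$. For $x\in I$ this function vanishes outside $I'=(a+\sigma,b+2\sigma)$, and Lemma \ref{LemId} applies at every point of $I'$. By stationarity and \eqref{Id},
\[
\E\hat f'_n(x)=\int_1^2\!\!\int_0^12(1-u)K(v)f'(x+\sigma(v-u))\,du\,dv .
\]
Expand $f'$ at $x$ to order $s-2$ with the integral remainder. By \eqref{mom} and Minkowski's inequality, the integrated squared bias is at most $C\sigma^{2s-2}\int_J(f^{(s)})^2$.

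For the variance write $R_t-\delta=(R_t-r(X_t))+(r(X_t)-\delta)$. The variables $(R_t-r(X_t))K_x(X_t)$ are martingale differences, so their sum has variance at most $n\int frK_x^2$. The function $\psi=(r-\delta)K_x$ is supported on an interval of length $\sigma$. Thus $(\int\sqrt f|\psi|)^2\le\sigma\int f\psi^2$, and Lemma \ref{LemVar} bounds the variance of $\sum\psi(X_t)$ by $Cn\sigma^{-1}\int f\psi^2$. Since $\int K_x(y)^2dx\le C\sigma$, we obtain
\begin{equation}\label{IV}
\int_I\var\hat f'_n(x)\,dx\le\frac C{n\sigma^3}\int_{I'}f\,\Big(r+\frac{(r-\delta)^2}\sigma\Big).
\end{equation}
Here $r\le\delta+\sigma+(r-\delta)^2/\sigma$ and $\delta\le\lambda\sigma/2$. Also $f(y)\ge e^{-1}f(y-\sigma u)$ for $y\in I'$ and $0\le u\le1$. Hence \eqref{Id} gives
\[
\int_{I'}f\,(r-\delta)^2\le\sigma^2\int_{I'}\int_0^1\frac{f'(y-\sigma u)^2}{f(y)}\,du\,dy\le e\sigma^2\int_J\frac{f'^2}f .
\]
Substitution in \eqref{IV} proves \eqref{MISE}. On $\mathcal F$ we have $f'\ge-Lf$ on $J$, and both integrals in \eqref{MISE} are uniformly bounded.
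\end{proof}

For the lower bounds, let $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$ be the squared Hellinger distance and let $TV$ be the total variation distance. The next lemma is a standard type of bound for Hellinger processes; see \cite[Chapter V]{JS}. We include a short proof.

\begin{lemma}\label{LemTV}
Let $\Prob,\Prob'$ be two laws of a sequence of $N$ observations. Let $H_t^2$ be the squared Hellinger distance between the two conditional laws of the $t$th observation, given the preceding ones. If $\eta=\E_\Prob\sum_tH_t^2$, then $TV(\Prob,\Prob')\le4\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $Z_t$ be the product of the first $t$ conditional likelihood ratios of $\Prob'$ to $\Prob$, with $Z_0=1$. It is a nonnegative $\Prob$-supermartingale. Let $\tau$ be the first $t$ with $Z_t>4$, or $\tau=N$ if there is none. Then
\[
1-\E\sqrt{Z_\tau}=\E\sum_{t\le\tau}\sqrt{Z_{t-1}}\,H_t^2\le2\eta ,
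\]
and so $\E(1-\sqrt{Z_\tau})^2\le4\eta$. We have $(1-Z_N)_+\le2|1-\sqrt{Z_\tau}|$, both when $Z_\tau>4$ and when $\tau=N$. Hence $TV=\E(1-Z_N)_+\le4\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThOpt}: lower bounds]
\emph{Step 1. Test densities.} Split $I$ into $m$ intervals $I_j$ of length $h$, with left ends $a_j$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$ and $|\phi^{(k)}|\le1$ for $0\le k\le s$. Put $\phi_j(x)=\phi((x-a_j)/h)$, $\varepsilon=h^s$ and
\[
f_{\theta,\omega}(x)\propto\exp\Big(-\theta x+\varepsilon\sum_{j=1}^m\omega_j\phi_j(x)\Big),\qquad \theta\in[1,2],\quad\omega\in\{0,1\}^m .
\]
For large $L$ and small $h$ these pdfs belong to $\mathcal F$, and $f_{\theta,\omega}(x)\le Ce^{-x}$.

Let $\omega^j$ be $\omega$ with its $j$th coordinate changed. This change adds $\pm\varepsilon\phi_j'$ to $\ell'$ and multiplies $f$ by $1+O(\varepsilon)$. Hence, for $T=\ell'$ and for $T=f'=f\ell'$,
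\[
\int_{I_j}(T_{\theta,\omega}-T_{\theta,\omega^j})^2\ge c\,\varepsilon^2/h .
\]
We follow Assouad's method \cite{Tsybakov}. For any two laws and any two elements $T_0,T_1$ of a Hilbert space,
\begin{equation}\label{two}
\E_0\|\widehat T-T_0\|^2+\E_1\|\widehat T-T_1\|^2\ge\tfrac12\|T_0-T_1\|^2\big(1-TV(\Prob_0,\Prob_1)\big).
\end{equation}
Let $\bar\eta$ be the quantity $\eta$ of Lemma \ref{LemTV} for the pair $(f_{\theta,\omega},f_{\theta,\omega^j})$, averaged uniformly over $\theta$, $\omega$ and $j$. Apply \eqref{two} in $L^2(I_j)$, sum over $j$, and average over $\theta$ and $\omega$. By Lemma \ref{LemTV} and Jensen's inequality,
\begin{equation}\label{Ass}
\bar\eta\le\frac1{64}\quad\Longrightarrow\quad\sup_{f\in\mathcal F}MISE(\widehat T)\ge c\,h^{2s-2}.
\end{equation}

Suppose that a law $\nu$ is obtained from $\mu$ by multiplying by $e^{\kappa(x)}$, $|\kappa|\le1$, and normalizing. Then
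\begin{equation}\label{tilt}
H^2(\mu,\nu)=1-\frac{\E_\mu e^{\kappa/2}}{(\E_\mu e^\kappa)^{1/2}}\le\frac{\var_\mu(e^{\kappa/2})}{\E_\mu e^\kappa}\le C\int\kappa^2d\mu .
\end{equation}
In particular, $X_0$ contributes at most $Ch\varepsilon^2$ to $\bar\eta$.

\emph{Step 2. One decision.} Let the observations be $X_0,Y_0,R_0,\dots,Y_{n-1},R_{n-1}$. The conditional laws of the $Y_t$ do not depend on $f$ and contribute nothing. Neither do decisions with $z=-\infty$. Given the history with $X_t=x$ and $Y_t=y$, the passage from $\omega$ to $\omega^j$ changes $z$ by a number $d_j$ with
\begin{equation}\label{dj}
|d_j|=\varepsilon|\phi_j(y)-\phi_j(x)|\le d:=2\varepsilon\min(1,|y-x|/h).
\end{equation}
At most two of the $d_j$ are nonzero. The squared Hellinger distance $H^2_{t,j}$ between the two laws of $R_t$ satisfies
\begin{equation}\label{Hb}
H^2_{t,j}\le C\Big(d^2+\frac{d^2}{|z|+d}\Big).
\end{equation}
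Indeed, $H^2_{t,j}\le|A(z+d_j)-A(z)|\le d$, which is enough for $|z|\le2d$. For $z>2d$ the two laws coincide. For $z<-2d$, acceptance contributes at most $d^2$, and rejection contributes at most $d^2/(1-e^z)\le d^2(1+1/|z|)$.

\emph{Step 3. Adaptive proposals.} By \eqref{dj} and \eqref{Hb}, $\sum_jH^2_{t,j}\le C\varepsilon$ for every history. Thus $\bar\eta\le Cnh\varepsilon=Cnh^{s+1}$. Take $h$ asymptotic to a small multiple of $n^{-1/(s+1)}$. Then \eqref{Ass} gives the lower bound $cn^{-2(s-1)/(s+1)}$.

\emph{Step 4. Non-adaptive proposals.} Now $(X_t,Y_t)$ has the density
\[
f_{\theta,\omega}(x)q_t(x,y)\le Ce^{-x}q_t(x,y),
\]
and the right side does not depend on $\theta$. We may therefore integrate \eqref{Hb} over $\theta$ first. For fixed $x,y,\omega$, the number $z$ is an affine function of $\theta$ with slope $x-y$. With $\rho=d/|y-x|\le2\varepsilon/h$,
\[
\int_1^2\frac{d^2}{|z|+d}\,d\theta\le2d\rho\ln\Big(1+\frac1\rho\Big)\le C\,\frac{\varepsilon^2}h\ln\frac1h ,
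\]
because $\rho\ln(1+1/\rho)$ is increasing. Only two of the $m\asymp1/h$ indices $j$ contribute, so $\bar\eta\le Cnh^{2s}\ln(1/h)$. Take $h$ asymptotic to a small multiple of $(n\ln n)^{-1/(2s)}$. Then \eqref{Ass} gives the lower bounds in \eqref{RateNA}.

\emph{Step 5. The term $n^{-1}$.} Split $[b+2,b+3]$ into $k$ equal pieces and give each piece a label $0$ or $1$. Let $\omega(x)$ be the label at $x$, with $\omega=0$ outside this interval. The pdfs $f_\omega(x)=e^{-x}2^{\omega(x)}/Z_\omega$ belong to $\mathcal F$, and $1\le Z_\omega\le2$.

Consider two priors, indexed by $\vartheta=1/2$ and $\vartheta=1/2+c_1n^{-1/2}$. Each is the law of independent Bernoulli$(\vartheta)$ labels, reweighted in proportion to $Z_\omega$. This weight cancels the factor $1/Z_\omega$ in the density of $X_0$. Hence, given $(X_0,\omega(X_0))$, the other labels are independent Bernoulli$(\vartheta)$. The two laws of $(X_0,\omega(X_0))$ have likelihood ratio $1+O(c_1n^{-1/2})$.

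Each step of the chain uses at most one new label. So the observations can be generated from $(X_0,\omega(X_0))$ and $n$ independent Bernoulli$(\vartheta)$ variables by a randomized procedure that does not depend on $\vartheta$. Their two laws are at total variation distance at most $Cc_1$, which is below $1/2$ for small $c_1$.

Let $k\to\infty$ with $n$ fixed. Then $Z_\omega\to1+\vartheta\int_{b+2}^{b+3}e^{-x}dx$ in mean square under each prior. On $I$ we have $f'_\omega=-e^{-x}/Z_\omega$, and the two limits of this function are at $L^2(I)$ distance at least $cn^{-1/2}$. Inequality \eqref{two}, applied to these limits, gives $\mathcal R_n^{\rm ad}(f')\ge c/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThOpt}: upper bounds]
Split $I$ into cells of length $h$ and continue this grid over the real line. Below, $n$ is large and $h$ is small. The first $\lfloor n/2\rfloor$ steps of the chain are reserved for Step 6. Each of the schedules in Steps 4 and 5 takes at most $n/2$ further steps. Any remaining steps are ignored.

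\emph{Step 1. Rounds.} A \emph{round} consists of two MH steps. The first uses the independence proposal $\pi(y)=L^{-1}e^{-y/L}$, $y>0$. By \eqref{env}, $f\le C\pi$. So its accepted moves from any $x$ have density
\begin{equation}\label{Doe}
\min\{\pi(y),f(y)\pi(x)/f(x)\}\ge cf(y),
\end{equation}
which is bounded below on $I$. The second step proposes a point of the current cell, from a density that does not depend on the position in the cell. Outside $I$ this density is uniform.

All cells of $I$ are treated simultaneously and in the same way. Fix one of them, with left end $a_j$, and write its points as $a_j+hu$, $0\le u\le1$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Put
\[
w(u)=f(a_j+hu),\qquad\zeta=\frac{w'}w,\qquad M(u)=\frac1{w(u)}\int_u^1w .
\]
Then $\zeta(u)=h\ell'(a_j+hu)$, and
\begin{equation}\label{ode}
M'=-1-\zeta M,\qquad\|\zeta^{(k)}\|\le Lh^{k+1}\quad(0\le k\le s-1).
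\end{equation}
The proposal density on the cell will be $g(u)\propto\exp\int_0^u\gamma$, where $\|\gamma\|\le1$. Thus $g\ge e^{-1}$. We say that $\gamma$ has \emph{margin} $\Delta$ if $0\le\gamma-\zeta\le\Delta$ on $[0,1]$.

If $\gamma$ has margin $\Delta$, then $w/g$ is nonincreasing. Every move to the left is accepted. A move from $u$ to $v>u$ is accepted with probability $w(v)g(u)/(w(u)g(v))\in[e^{-\Delta},1]$. So the rejection probability at $u$ equals $\int_u^1g-g(u)M(u)$ and is at most $\Delta$. Let $U$ be the position before the second step and $R$ the rejection indicator of that step. Then the observable variable
\begin{equation}\label{reg}
V=\frac{\int_U^1g-R}{g(U)}=M(U)+\xi
\end{equation}
satisfies $|\xi|\le e$. Given the past and $U$, the noise $\xi$ has mean zero and variance at most $e^2\Delta$. The regression function $M$ does not depend on $\gamma$.

\emph{Step 2. Recovery of $\zeta$.} Fix disjoint closed intervals $S_0,\dots,S_s\subset(0,1/2)$ of positive length. Suppose that we know probability measures $\mu_i$ on $S_i$ and numbers $\bar V_i=\int M\,d\mu_i+\bar\xi_i$. We construct from them a polynomial $\hat\zeta$ with
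\begin{equation}\label{rec}
\|\hat\zeta-\zeta\|\le C_1\big(h^s+\max_i|\bar\xi_i|\big),
\end{equation}
where $C_1\ge1$ does not depend on the $\mu_i$.

We have $\|M\|\le C$. Leibniz's rule in \eqref{ode} gives, by induction, $\|M^{(k)}\|\le Ch^{k-1}$ for $1\le k\le s$. In the formula
\[
M^{(s)}=-\sum_{i=0}^{s-1}\binom{s-1}{i}\zeta^{(i)}M^{(s-1-i)}
\]
the last term is $O(h^s)$, and each other term has derivative $O(h^s)$. So $M^{(s)}$ varies by $O(h^s)$ on $[0,1]$. Hence $M$ is within $Ch^s$, in the $C^1$ norm, of its Taylor polynomial of degree $s$.

For a polynomial $Q$ of degree at most $s$, the integral $\int Q\,d\mu_i$ is the value of $Q$ at some point of $S_i$. These points are separated. By Lagrange's formula,
\[
\|Q\|+\|Q'\|\le C\max_i\Big|\int Q\,d\mu_i\Big|.
\]
Thus there is a unique polynomial $\widehat M$ of degree at most $s$ with $\int\widehat M\,d\mu_i=\bar V_i$ for all $i$. It is within $C(h^s+\max|\bar\xi_i|)$ of $M$ in the $C^1$ norm.

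On $[0,1/2]$ we have $M\ge1/4$ and $\zeta=-(1+M')/M$. On this interval the function $-(1+\widehat M')/\max(\widehat M,1/4)$ therefore approximates $\zeta$ with the same order of error. Let $\hat\zeta$ be the polynomial of degree at most $s-2$ that interpolates it at $s-1$ fixed points of $[0,1/2]$. By \eqref{ode}, $\zeta$ is within $Lh^s$ of such a polynomial on $[0,1]$, and \eqref{rec} follows.

\emph{Step 3. Blocks.} A \emph{block} is a set of $\nu$ rounds which, together with its functions $\gamma$, is determined before the first of these rounds. Suppose that all its $\gamma$ have margin $\Delta\le1$. The bounds in this step are conditional on the history before the block.

By \eqref{Doe} there is $c_0>0$ such that, in each round, $U$ falls in the part $S_i$ of our cell with conditional probability at least $4c_0h$. All blocks below satisfy $c_0\nu h\ge1$. Put $N=\lceil c_0\nu h\rceil$ and call the block \emph{complete} if each $S_i$ is visited at least $N$ times. Comparison with the binomial law gives
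\begin{equation}\label{comp}
\Prob(\text{the block is not complete})\le Ce^{-c\nu h}.
\end{equation}

Let $N\bar\xi_i$ be the sum of $\xi$ over the first $N$ visits to $S_i$, or over all visits if there are fewer. This is a sum of martingale differences bounded by $e$, whose conditional variances add up to at most $e^2N\Delta$. Thus
\begin{equation}\label{sec}
\E\bar\xi_i^{\,2}\le C\Delta/(\nu h).
\end{equation}
For a complete block, let $\mu_i$ be the empirical law of $U$ and $\bar V_i$ the average of $V$ over these visits. By \eqref{reg}, Step 2 applies and produces $\hat\zeta$. For an incomplete block put $\hat\zeta=0$.

Freedman's inequality \cite{Freedman} states the following. If martingale differences are bounded by $B$ and their conditional variances add up to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2Bx))$. Take $x=N\eta/(2C_1)$ and use \eqref{rec} and \eqref{comp}. We get
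\begin{equation}\label{tail}
\Prob(\|\hat\zeta-\zeta\|>\eta)\le C\exp(-c\,\nu h\,\eta^2/\Delta),\qquad 2C_1h^s\le\eta\le\Delta .
\end{equation}

\emph{Step 4. A non-adaptive schedule.} Let $h\asymp(n\ln n)^{-1/(2s)}$. Let $k_0$ be the largest integer with $2^{-k_0}\ge2\sqrt h$, so that $k_0\asymp\ln n$. Put $\Lambda=2^{-k_0}\mathbb Z\cap[-L,L+1]$. First run a pilot block of $\lfloor n/8\rfloor$ rounds with $\gamma=Lh$. Then, for each $\lambda\in\Lambda$, run $\lfloor n/(8|\Lambda|)\rfloor$ rounds with $\gamma=\lambda h$. This schedule is the same in all cells of $I$ and does not depend on the data.

The pilot block has margin $2Lh$. Let $\beta$ be its estimate $\hat\zeta(0)/h$, truncated to $[-L,L]$. Apply \eqref{tail} with $\eta=h^{3/2}$, and recall that $\|\zeta'\|\le Lh^2$. The event
\[
\Omega=\{\|\zeta/h-\beta\|\le2\sqrt h\}
\]
then fails with probability at most $C\exp(-cnh^3)=O(n^{-2})$.

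For $1\le k\le k_0$, let the $k$th block consist of the later rounds with
\[
2^{-k}\le\lambda-\beta<2^{-k+1}.
\]
There are $2^{k_0-k}$ such $\lambda\in\Lambda$, so this block has $\nu_k\asymp n2^{-k}$ rounds. On $\Omega$ it has margin $3h2^{-k}$. Since $\nu_kh\ge cnh^{3/2}$, all these blocks are complete outside an event of probability $O(n^{-2})$.

Condition on the pilot block and suppose that $\Omega$ holds. By \eqref{sec}, the error $\bar\xi_{i,k}$ of the $k$th block has second moment at most $C/n$, for every $k$. For different $k$ these errors are uncorrelated, since they are formed from disjoint sets of martingale differences with predictable weights. Their average over $k$ therefore has second moment at most $C/(nk_0)\le Ch^{2s}$.

Apply Step 2 to the averages over $k$ of the measures $\mu_{i,k}$ and of the numbers $\bar V_{i,k}$. Put $\hat\zeta=0$ if some block is incomplete. On the cell, let $\hat\ell'$ be $\hat\zeta/h$ truncated to $[-L,L]$. The exceptional events add $O(n^{-2})$ to the mean squared error. By \eqref{rec},
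\begin{equation}\label{score}
MISE(\hat\ell')\le Ch^{2s-2}.
\end{equation}

\emph{Step 5. An adaptive schedule.} Let $h\asymp n^{-1/(s+1)}$ and $\eta_k=2C_1h^s4^k$. Let $k_0$ be the first $k$ with $\eta_k\ge Lh$. Then $\eta_{k_0}\le4Lh$ and $2^{k_0}\le Ch^{-(s-1)/2}$. Put $\hat\zeta_{k_0}=0$.

For $k=k_0-1,\dots,0$ in turn, run a block of $\nu_k=\lfloor n2^{-k-3}\rfloor\asymp n2^{-k}$ rounds with
\[
\gamma=\hat\zeta_{k+1}+\eta_{k+1},
\]
and compute its estimate $\hat\zeta$. Put $\hat\zeta_k=\hat\zeta$ if $\|\hat\zeta-\hat\zeta_{k+1}\|\le2\eta_{k+1}$, and $\hat\zeta_k=\hat\zeta_{k+1}$ otherwise. This rule ensures that $\|\gamma\|\le4\eta_{k_0}\le1$ on every path. There are $k_0=O(\ln n)$ blocks.

Let $\Omega_k=\{\|\hat\zeta_k-\zeta\|\le\eta_k\}$. The event $\Omega_{k_0}$ is certain. On $\Omega_{k+1}$ the $k$th block has margin $8\eta_k$, and an estimate within $\eta_k$ of $\zeta$ passes the above test. By \eqref{tail},
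\[
\Prob(\Omega_{k+1}\setminus\Omega_k)\le C\exp(-c\,\nu_kh\eta_k)\le C\exp(-c2^k).
\]
On $\Omega_{k+1}$ the test also gives $\|\hat\zeta_0-\zeta\|\le\eta_{k+1}+2\sum_{i=1}^{k+1}\eta_i\le4\eta_{k+1}$, whatever happens later. If $\Omega_0$ fails, then $\Omega_{k+1}\setminus\Omega_k$ occurs for some $k$. Therefore
\[
\E\|\hat\zeta_0-\zeta\|^2\le\eta_0^2+C\sum_{k\ge0}\eta_{k+1}^2e^{-c2^k}\le Ch^{2s}.
\]
So \eqref{score} holds for $\hat\ell'=\hat\zeta_0/h$, truncated to $[-L,L]$. With Step 4, this proves both upper bounds for $\ell'$.

\emph{Step 6. From $\ell'$ to $f'$.} In the first $\lfloor n/2\rfloor$ steps we use the proposal $\pi$. This part of the chain is stationary. By \eqref{Doe},
\[
|\cov(\mathbf 1_I(X_0),\mathbf 1_I(X_t))|\le(1-c)^t .
\]
Hence the frequency $\widehat m$ of visits to $I$ estimates $\int_If$ with mean squared error at most $C/n$. On $I$ put
\[
\hat f(x)=\widehat m\,\frac{\exp\int_a^x\hat\ell'}{\int_I\exp\big(\int_a^y\hat\ell'\big)\,dy},\qquad\hat f'=\hat f\,\hat\ell' .
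\]
The true pdf has the same form, with $\int_If$ and $\ell'$ in place of $\widehat m$ and $\hat\ell'$. Both $|\ell'|$ and $|\hat\ell'|$ are at most $L$, so
\[
\sup_I|\hat f-f|\le C\Big(\Big|\widehat m-\int_If\Big|+\int_I|\hat\ell'-\ell'|\Big).
\]
With \eqref{score} we obtain $MISE(\hat f')\le C(h^{2s-2}+n^{-1})$. This gives both upper bounds for $f'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThNo}]
We use the test densities $f_{\theta,\omega}$ and the numbers $d_j$ of \eqref{dj}.

In the first setting, the Lipschitz condition gives $H^2_{t,j}\le Cd_j^2$.

In the second setting, the accepted states form a Markov chain whose transition law $\mu_x(dy)$ is proportional to $q(x,y)A(z)\,dy$. Since $\ln A$ is $1$-Lipschitz, the passage to $\omega^j$ multiplies this law by $e^\kappa$ with $|\kappa|\le|d_j|$, up to normalization. By \eqref{tilt}, $H^2_{t,j}\le C\int d_j^2\,d\mu_x$.

In both settings $\sum_jH^2_{t,j}\le C\varepsilon^2$, because $\sum_jd_j^2\le8\varepsilon^2$. By \eqref{tilt}, the same bound holds for an i.i.d.\ observation. Hence $\bar\eta\le Cnh^{2s+1}$. Take $h$ asymptotic to a small multiple of $n^{-1/(2s+1)}$ and apply \eqref{Ass}.
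\end{proof}

\begin{thebibliography}{99}

\bibitem{AKW}
\textsc{Aeckerle-Willems, C., Klebanov, I. \textup{and} Weissmann, S.} (2026). Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

\bibitem{Barker}
\textsc{Barker, A.A.} (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \textit{Aust. J. Phys.}, \textbf{18}, 119--133.

\bibitem{BD}
\textsc{Bierkens, J. \textup{and} Duncan, A.} (2017). Limit theorems for the zig-zag process. \textit{Adv. Appl. Probab.}, \textbf{49}, 791--825.

\bibitem{CL}
\textsc{Castellana, J.V. \textup{and} Leadbetter, M.R.} (1986). On smoothed probability density estimation for stationary processes. \textit{Stochastic Process. Appl.}, \textbf{21}, 179--193.

\bibitem{Chen}
\textsc{Chen, S.X.} (2000). Probability density function estimation using gamma kernels. \textit{Ann. Inst. Statist. Math.}, \textbf{52}, 471--480.

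\bibitem{DR}
\textsc{Douc, R. \textup{and} Robert, C.P.} (2011). A vanilla Rao--Blackwellization of Metropolis--Hastings algorithms. \textit{Ann. Statist.}, \textbf{39}, 261--277.

\bibitem{Dutt}
\textsc{Dutt, A., Lokhov, A.Y., Vuffray, M. \textup{and} Misra, S.} (2021). Exponential reduction in sample complexity with learning of Ising model dynamics. arXiv:2104.00995.

\bibitem{Freedman}
\textsc{Freedman, D.A.} (1975). On tail probabilities for martingales. \textit{Ann. Probab.}, \textbf{3}, 100--118.

\bibitem{FH}
\textsc{Funke, B. \textup{and} Hirukawa, M.} (2024). Density derivative estimation using asymmetric kernels. \textit{J. Nonparametr. Stat.}, \textbf{36}.

\bibitem{GMM}
\textsc{Gaitonde, J., Moitra, A. \textup{and} Mossel, E.} (2025). Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

\bibitem{Hastings}
\textsc{Hastings, W.K.} (1970). Monte Carlo sampling methods using Markov chains and their applications. \textit{Biometrika}, \textbf{57}, 97--109.

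\bibitem{JS}
\textsc{Jacod, J. \textup{and} Shiryaev, A.N.} (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.

\bibitem{KMJ}
\textsc{Kim, H.J., MacEachern, S.N. \textup{and} Jung, Y.} (2016). Bandwidth selection for kernel density estimation with a Markov chain Monte Carlo sample. arXiv:1607.08274.

\bibitem{KV}
\textsc{Kipnis, C. \textup{and} Varadhan, S.R.S.} (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \textit{Comm. Math. Phys.}, \textbf{104}, 1--19.

\bibitem{Liu}
\textsc{Liu, J.S.} (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \textit{Stat. Comput.}, \textbf{6}, 113--119.

\bibitem{Markovich}
\textsc{Markovich, L.A.} (2015). Gamma kernel estimation of the density derivative on the positive semi-axis by dependent data. arXiv:1502.02373.

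\bibitem{Ouimet}
\textsc{Ouimet, F.} (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.

\bibitem{RS}
\textsc{Rudolf, D. \textup{and} Sprungk, B.} (2020). On a Metropolis--Hastings importance sampling estimator. \textit{Electron. J. Stat.}, \textbf{14}, 857--889.

\bibitem{SG}
\textsc{Sanborn, A.N. \textup{and} Griffiths, T.L.} (2008). Markov chain Monte Carlo with people. \textit{Advances in Neural Information Processing Systems}, \textbf{20}.

\bibitem{SW}
\textsc{Schick, A. \textup{and} Wefelmeyer, W.} (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \textit{Ann. Statist.}, \textbf{35}, 815--843.

\bibitem{SR}
\textsc{Sk\"old, M. \textup{and} Roberts, G.O.} (2003). Density estimation for the Metropolis--Hastings algorithm. \textit{Scand. J. Stat.}, \textbf{30}, 699--718.

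\bibitem{SV}
\textsc{Smirnov, G. \textup{and} Vershynin, R.} (2026). Discrepancy and Fisher information. arXiv:2605.13107.

\bibitem{Stone}
\textsc{Stone, C.J.} (1980). Optimal rates of convergence for nonparametric estimators. \textit{Ann. Statist.}, \textbf{8}, 1348--1360.

\bibitem{Tsybakov}
\textsc{Tsybakov, A.B.} (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}
\end{document}
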